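# Learning without Stability: No Regret under Explosive Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voitovych, Shetty, Golowich and Rakhlin showed that every VC class can be learned online when the covariates follow an unknown marginally stable linear dynamical system. Their proof uses an accurate simulator shared by all such systems. We ask what happens when stability is dropped. No accurate common simulator exists then, yet learning remains possible as long as no mode of the system contracts.

We consider systems of fixed dimension $n\ge2$ whose eigenvalues have modulus in $[a,b]$, where $a<b$. For classes of VC dimension $d$, we determine the minimax number of mistakes in $T$ rounds up to constant factors. It is $d\log T$ if $b\le1$, $d\log^2T$ if $a>1$, and $dT\log\log T/\log T$ if $a=1$. If $a<1<b$, it is linear in $T$, even for halfplanes. In the agnostic setting, all VC classes are learnable if and only if $b\le1$. Our algorithm forecasts which cell of a grid each future covariate will fall in, and simulates only its position inside that cell.

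## 1 Introduction

Finite VC dimension suffices for learning from independent data. It does not suffice for arbitrary sequences, since covariates that perform a binary search for the target make even thresholds unlearnable [13]. It is therefore natural to ask which dependent processes can carry out such a search.

Voitovych, Shetty, Golowich and Rakhlin [21] recently gave a general condition that rules it out. If one distribution, the *simulator*, is within Kullback–Leibler (KL) divergence $o(T)$ of every process in a family, then all VC classes are learnable under that family. One of their main applications is the linear dynamical system (LDS)

$$X_{t+1}=AX_t+\eta_t,\qquad \eta_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_n),\tag{1}$$

with $A$ unknown. Their guarantee needs no mixing, but it assumes *marginal stability*: all eigenvalues of $A$ lie in the closed unit disk.

The assumption has a clear role. An unstable trajectory grows exponentially while the noise stays of constant size. It therefore reveals new digits of $A$ at a constant rate, and no common simulator can keep up. The target may depend on $A$, so this looks like the binary search that we need to exclude. We ask:

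> *Is stability needed for learning under an unknown linear system?*

We answer this question for every annulus of eigenvalues. In the agnostic setting, stability is needed. In the realizable setting it is not, and the dependence on the spectrum is not monotone. Systems whose modes all contract are easy. Systems whose modes all expand are nearly as easy. Combining one mode of each kind makes halfplanes unlearnable.

> *For realizable learning under a linear system, the obstacle is a saddle: one mode that expands together with one that contracts.*

The positive result uses a different mechanism from that of [21]. When every mode expands, the marginal law of $X_t$ is exponentially wide in every direction. A target fixed before the noise is drawn cannot exploit the position of $X_t$ at scales below this width. At larger scales, the learner can forecast the trajectory far ahead.

**Notation.** Logarithms are to base two, and $[k]=\{1,\dots,k\}$. We write $\|\cdot\|$ for the $\ell_\infty$ norm and its induced matrix norm, $X_{1:t}$ for $(X_1,\dots,X_t)$, and $\mathsf{TV}$ for the total variation distance between laws. The $p$-th binary digit of a real $y$ is $\mathrm{bit}_p(y)=\lfloor2^py\rfloor\bmod2$. In Section 3 and Appendix B, the constants in $\lesssim$ and $O(\cdot)$ are universal. Elsewhere they may depend on the fixed parameters of the family of systems, but not on $d$ or $T$.

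## 2 Our Framework and Contributions

We use the protocol of [21]. Nature fixes a matrix $A$ and a labeling function $f^\star\colon\mathbb R^n\to\{0,1\}$. The covariates are then drawn from (1), with $X_0=0$ unless stated otherwise. In round $t$, the learner sees $X_t$, predicts $\hat Y_t$, and observes $Y_t=f^\star(X_t)$. Its regret against a class $\mathcal F$ is

$$\mathbf{Reg}(\mathcal F,T)=\sum_{t=1}^T\mathbb 1\{\hat Y_t\ne Y_t\}-\inf_{f\in\mathcal F}\sum_{t=1}^T\mathbb 1\{f(X_t)\ne Y_t\}.$$

The setting is *realizable* if $f^\star\in\mathcal F$ and *agnostic* if $f^\star$ is unrestricted. In both, $f^\star$ may depend on $A$ but not on the noise. We make the usual measurability assumptions on classes.

**Assumption 1 (Spectral annulus).** The learner knows numbers $0\le a<b\le B$, with $B\ge1$, such that $A\in[-B,B]^{n\times n}$ and every eigenvalue of $A$ has modulus in $[a,b]$.

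The worst-case realizable regret at VC dimension $d\ge1$ is

$$\mathsf R_d(T)=\sup_{\mathrm{VC}(\mathcal F)\le d}\ \inf_{\text{learner}}\ \sup_{A,\ f^\star\in\mathcal F}\ \mathbb E\,\mathbf{Reg}(\mathcal F,T),$$

where $A$ ranges over the matrices in Assumption 1. We define $\mathsf R_d^{\rm ag}(T)$ in the same way with $f^\star$ unrestricted.

**Learning without a simulator.** Our first result concerns systems with no contracting mode.

**Informal Theorem 2.1 (Theorem 3.1).** *Every class of VC dimension $d$ can be learned with $O(d\log^2T)$ mistakes if $a>1$, and with $O(dT\log\log T/\log T)$ mistakes if $a=1$.*

The first bound is polynomial in $n$. Neither bound requires $A$ to be diagonalizable or to have distinct eigenvalues.

**The rates are tight.** Both rates, and the failure at saddles, come from one quantity. Let $r_t$ be the smallest standard deviation of $X_t$ in any direction. The learner can usefully look $\ell_t\asymp\log(2+r_t)$ rounds ahead, and it pays about $d\log(2\ell_t)$ mistakes for those rounds. In the worst case $\ell_t$ has order $t$ when $a>1$, order $\log t$ when $a=1$, and order $1$ when $a<1$. If some mode expands, nature can force this cost.

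**Informal Theorem 2.2 (Theorems 4.1 and 4.2).** *For $n\ge2$, both bounds above are optimal. If $a<1<b$, then halfplanes through the origin force $\Omega(T)$ mistakes.*

**Stability and agnostic learning.** For agnostic learning, the assumption of [21] cannot be relaxed to any fixed radius above one.

**Informal Theorem 2.3 (Theorem 4.3).** *If $n\ge2$ and $b>1$, then a class of VC dimension at most $9$ forces agnostic regret $\Omega(T)$.*

In all these lower bounds, only one entry of $A$ is unknown to the learner.

| Eigenvalue moduli | Realizable | Agnostic ($d\ge9$) | Best worst-case KL of a simulator |
|---|---|---|---|
| $b\le1$ | $\Theta(d\log T)$ | $O(\sqrt{dT\log T})$ | $O(\log T)$ |
| $a<1<b$ | $\Theta(T)$ | $\Theta(T)$ | $\Omega(T)$ |
| $a=1<b$ | $\Theta\left(\dfrac{dT\log\log T}{\log T}\right)$ | $\Theta(T)$ | $\Omega(T)$ |
| $1<a<b$ | $\Theta(d\log^2T)$ | $\Theta(T)$ | $\Omega(T)$ |

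*Table 1: Rates for fixed $n\ge2$ and large $T$ (Corollary 4.4). The upper bounds in the first row follow from [21].*

### 2.1 Related Work

To our knowledge, no sublinear mistake bound for general VC classes was known under Assumption 1 for any fixed $b>1$. Section 5 compares our results with earlier work and credits the ideas we borrow.

## 3 Learning without Contracting Modes

### 3.1 VC Classes Are Learnable When No Mode Contracts

Throughout this section, $B\ge1$ and $\gamma=2n^2B$.

**Theorem 3.1.** *Let $\mathcal F$ have VC dimension at most $d$, and let $1\le a\le B$ and $T\ge2$. There is a learner with the following guarantee for every $A\in[-B,B]^{n\times n}$ whose eigenvalues have modulus at least $a$, every fixed unknown $X_0\in\mathbb R^n$, and every $f^\star\in\mathcal F$.*

*(i) If $a>1$, then with $\kappa=n\log\gamma/\log a$,*
$$\mathbb E\,\mathbf{Reg}(\mathcal F,T)\lesssim\kappa\,(n+d\log^2T).$$

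*(ii) If $a=1$ and $T\ge\gamma^{100n}$, then*
$$\mathbb E\,\mathbf{Reg}(\mathcal F,T)\lesssim d\log\gamma\cdot\frac{T\log\log T}{\log T}.$$

The learner works in blocks of rounds and solves one linear program per block. Given a realizable ERM oracle, the rest of its work takes $\mathrm{poly}(n)\,T^{O(d)}$ operations on reals.

### 3.2 Proof Sketch for Theorem 3.1

**Local simulators.** We begin with a statement about arbitrary processes. Partition the domain into countably many cells, and give each cell $C$ a distribution $Q_C$ supported on it. Let $C(x)$ be the cell containing $x$. For a random point $X$, let $X^\circ$ be a fresh draw from $Q_{C(X)}$. Let $\mathsf{Alg}$ be a PAC learner for $\mathcal F$ with optimal expected error (Lemma A.1).

> **Algorithm 1: CellCover**
>
> **Input:** a block $I$ of $L$ rounds, and a forecast cell $\hat C_t$ for each $t\in I$.
>
> 1. For each $t\in I$, draw an unlabeled sample $S_t$ of $3dL$ independent points from $Q_{\hat C_t}$.
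> 2. Create one expert for each labeling $y$ of $\bigcup_{t\in I}S_t$ realized by $\mathcal F$.
> 3. In round $t$, expert $y$ runs $\mathsf{Alg}$ on $S_t$ alone, labeled by $y$, and evaluates the output at $X_t$.
> 4. Predict by the weighted majority algorithm over these experts.

**Theorem 3.2.** *Let $I$ be a fixed block of $L$ rounds, and let the cells $(\hat C_t)_{t\in I}$ be functions of the covariates preceding $I$. Suppose that for every $t\in I$,*
$$\mathsf{TV}(X_t,X_t^\circ)\le\delta\qquad\text{and}\qquad\mathbb P(X_t\notin\hat C_t)\le\delta.$$
*Then for every $f^\star\in\mathcal F$, Algorithm 1 makes $O(d\log(2L)+\delta L)$ mistakes on $I$ in expectation.*

With a single cell, this is learning from a simulator for the marginals. With singleton cells, it is transductive learning. We use it between these extremes.

The first hypothesis concerns only the *unconditional* law of $X_t$. This matters because, given the past and $A$, the state of an explosive system occupies a tiny part of its cell. Even conditioning on the other forecast cells can destroy uniformity. Step 3 avoids such conditioning by using one sample at a time. The samples interact only when we count experts, and the Sauer–Shelah lemma bounds that count whatever the dependence.

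**Width and forecasts.** We take the cells to be cubes, with $Q_C$ uniform. The cubes must be small compared with the marginal law of $X_t$ and large compared with the forecast error. The next two lemmas leave room for both requirements.

**Lemma 3.3.** *If every eigenvalue of $A$ has modulus at least $a\ge1$, then $\mathrm{Cov}(X_t)\succeq r_t^2I_n$, where*
$$r_t^2=\frac{4^{-n}}{n}\sum_{m=1}^{\lfloor(t-1)/n\rfloor}a^{2m}.$$

**Lemma 3.4.** *Let $A\in[-B,B]^{n\times n}$, $t\ge n+1$ and $L\ge1$. Let $\hat A$ minimize $\max_{t-n\le s<t}\|X_{s+1}-\hat AX_s\|$ over $[-B,B]^{n\times n}$, and put $\hat X_{t+j}=\hat A^{n+j}X_{t-n}$. Then for every $j\in[L]$,*
$$\|\hat X_{t+j}-X_{t+j}\|\le5\gamma^{n+L}\max_{t-n\le s<t+L}\|\eta_s\|.$$

The forecast error does not depend on the size of the state, and $\hat A$ need not be close to $A$. Combining the lemmas gives the cost of one block.

**Lemma 3.5.** *Under the assumptions of Theorem 3.1, suppose that $t\ge n+1$ and $r_{t+1}\ge\gamma^{10(n+L)}$. Then the rounds $t+1,\dots,t+L$ can be played with $O(d\log(2L))$ expected mistakes.*

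For $a>1$ we can take $L$ proportional to $t$, which gives $O(\kappa\log T)$ blocks. For $a=1$ we can take $L$ proportional to $\log T$. This yields Theorem 3.1.

The same experts handle arbitrary labels, provided the comparator is fixed in advance.

**Proposition 3.6.** *In the setting of Theorem 3.1(i), there is a learner such that for every labeling function $f^\star$ and every $f\in\mathcal F$,*
$$\mathbb E\sum_{t=1}^T\big(\mathbb 1\{\hat Y_t\ne Y_t\}-\mathbb 1\{f(X_t)\ne Y_t\}\big)\lesssim n\kappa+\sqrt{\kappa dT}\,\log T.$$

## 4 Limitations of Learning under Unstable Dynamics

The lower bounds in this section use one family of planar systems. Fix $\lambda>1$ and $0\le\mu<\lambda$, and for $\theta\in[0,1)$ let

$$A_\theta=\begin{pmatrix}\lambda&0\\(\lambda-\mu)\theta&\mu\end{pmatrix}.\tag{2}$$

The eigenvalues are $\lambda$ and $\mu$, and the leading eigenvector is $(1,\theta)$. The learner knows $\lambda$ and $\mu$.

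### 4.1 Realizable Learning

**Theorem 4.1.** *For every $d\ge1$ there is a class $\mathcal F$ of VC dimension at most $d$ with the following property. For all sufficiently large $T$ and every learner, there are $\theta$ and $f^\star\in\mathcal F$ such that, under $A_\theta$,*
$$\mathbb E\,\mathbf{Reg}(\mathcal F,T)\gtrsim\begin{cases}d\log^2T&\text{if }\mu>1,\\ dT\log\log T/\log T&\text{if }\mu=1,\\ T&\text{if }\mu<1.\end{cases}$$

The proof compares two sources of information about $\theta$. The history up to time $t$ reveals $\theta$ only to accuracy about $\lambda^{-t}$. The slope of the single point $X_t$ reveals it to accuracy about $\omega_t\lambda^{-t}$, where

$$\omega_t^2=1+\mu^2+\dots+\mu^{2(t-1)}.$$

Digits of $\theta$ that are hidden from the learner at time $t$ can therefore be read from a single covariate about $\log\omega_t$ rounds later. We build thresholds that use the readable digits to locate a node in a search tree, and the hidden digits to continue the search. The delay allows nature to query a subtree of depth about $\log\log\omega_t$.

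For a saddle the delay is bounded, and no special class is needed.

**Theorem 4.2.** *Let $\mu<1$, let $f_\theta(u,v)=\mathbb 1\{v\ge\theta u\}$, and let $\mathcal F=\{f_\theta:\theta\in[0,1)\}$. For every $T$ and every learner, there is a $\theta$ such that $\mathbb E\,\mathbf{Reg}(\mathcal F,T)\gtrsim T$ under $A_\theta$ with target $f_\theta$.*

### 4.2 Agnostic Learning

When $\mu>1$, the large width of $X_t$ comes almost entirely from amplified early noise. A comparator chosen in hindsight can subtract this contribution, which removes the delay.

**Theorem 4.3.** *Let $1<\mu<\lambda$. There is a class $\mathcal F$ of VC dimension at most $9$ with the following property. For all sufficiently large $T$ and every learner, there are $\theta$ and a labeling function $f^\star$ such that $\mathbb E\,\mathbf{Reg}(\mathcal F,T)\gtrsim T$ under $A_\theta$.*

By Proposition 3.6, choosing the comparator in hindsight is essential to this result.

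### 4.3 The Classification

**Corollary 4.4.** *Fix $n\ge2$ and $a,b,B$ as in Assumption 1. For every $d\ge1$ and all sufficiently large $T$,*
$$\mathsf R_d(T)\asymp\begin{cases}d\log T&\text{if }b\le1,\\ T&\text{if }a<1<b,\\ dT\log\log T/\log T&\text{if }a=1,\\ d\log^2T&\text{if }a>1.\end{cases}$$
*If $b\le1$, then $\mathsf R_d^{\rm ag}(T)\lesssim\sqrt{dT\log T}$. If $b>1$, then $\mathsf R_d^{\rm ag}(T)\asymp T$ for every $d\ge9$, and*
$$\inf_P\sup_A\mathsf{KL}(P^A\,\|\,P)\gtrsim T,$$
*where $P^A$ is the law of $X_{1:T}$ under $A$.*

We have not optimized the dependence on $n$. For $a\ge1$, we also leave open the smallest VC dimension at which agnostic regret becomes linear.

## 5 Related Work

### 5.1 Simulators and Smoothed Adversaries

The closest work is [21], from which we take the protocol and the LDS model. The idea of running an optimal PAC learner on every labeling of a simulated sample is also taken from there. Algorithm 1 applies it separately in each forecast cell. By Corollary 4.4, the KL-based guarantees of [21] cannot give sublinear regret when $b>1$.

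Smoothed online learning [15, 10, 5] bounds the conditional density of each covariate relative to a fixed probability measure. An explosive trajectory ranges over a region of exponential volume, so the density ratio is exponential in $T$ and these bounds are vacuous. The characterizations in [3, 4] concern adversaries that choose each round's distribution freely from a fixed set. Our upper bounds rely on the same matrix governing all rounds.

### 5.2 Learning with Side Information

Knowing the covariates in advance allows $O(d\log T)$ mistakes [2, 11]. Raman and Tewari [16] restart transductive learners on predicted covariates, and our block structure follows that idea. Exact prediction is impossible here, and an approximate prediction alone says nothing about an arbitrary VC class. The local simulators bridge this gap. The breadth-first queries in Theorem 4.1 come from the classical transductive lower bound for thresholds [2, 11].

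### 5.3 Unstable Linear Systems

Identification of explosive systems is studied in [8, 18]. Those guarantees need a regularity condition, without which least squares can be inconsistent. Work on online prediction for an LDS [12, 9, 17] concerns its states or outputs, rather than a classifier applied to them. The use of the Cayley–Hamilton theorem to predict without identifying $A$ appears in [12, 9]. Lemma 3.3 is in the spirit of Turán's power-sum method [20]. The connection between instability and a positive rate of information flow is familiar from feedback communication [7].

## References

[1] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: The simplest optimal learner? COLT, 2024.

[2] S. Ben-David, E. Kushilevitz, Y. Mansour. Online learning versus offline learning. *Machine Learning*, 1997.

[3] M. Blanchard, S. Kpotufe. Distributionally-constrained adversaries in online learning. arXiv:2506.10293, 2025.

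[4] M. Blanchard, A. Shetty, A. Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.

[5] A. Block, Y. Dagan, N. Golowich, A. Rakhlin. Smoothed online learning is as easy as statistical learning. COLT, 2022.

[6] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[7] N. Elia. When Bode meets Shannon: Control-oriented feedback communication schemes. *IEEE Transactions on Automatic Control*, 2004.

[8] M. K. S. Faradonbeh, A. Tewari, G. Michailidis. Finite time identification in unstable linear systems. *Automatica*, 2018.

[9] U. Ghai, H. Lee, K. Singh, C. Zhang, Y. Zhang. No-regret prediction in marginally stable systems. COLT, 2020.

[10] N. Haghtalab, T. Roughgarden, A. Shetty. Smoothed analysis with adaptive adversaries. *Journal of the ACM*, 2024.

[11] S. Hanneke, S. Moran, J. Shafer. A trichotomy for transductive online learning. NeurIPS, 2023.

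[12] E. Hazan, H. Lee, K. Singh, C. Zhang, Y. Zhang. Spectral filtering for general linear dynamical systems. NeurIPS, 2018.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

[14] N. Littlestone, M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

[15] A. Rakhlin, K. Sridharan, A. Tewari. Online learning: Stochastic and constrained adversaries. arXiv:1104.5070, 2011.

[16] V. Raman, A. Tewari. Online classification with predictions. NeurIPS, 2024.

[17] Y. Ran-Milo, A. Assos, E. Hazan. A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050, 2026.

[18] T. Sarkar, A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. ICML, 2019.

[19] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.

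[20] P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[21] S. Voitovych, A. Shetty, N. Golowich, A. Rakhlin. Learning with simulators: No regret in a computationally bounded world. arXiv:2606.13576, 2026.

## A Further Preliminaries

We use the following known results.

**Lemma A.1.** *Let $\mathcal F$ have VC dimension at most $d$.*

*(i) [19] The class realizes at most $(em/d)^d$ labelings of any $m\ge d$ points.*

*(ii) [1] There is a learner $\mathsf{Alg}$, using three ERM calls, such that for every distribution $Q$ and $f\in\mathcal F$, its output on $m$ independent points from $Q$ labeled by $f$ has expected $Q$-error $O(d/m)$.*

*(iii) [14, 6] With $N$ experts, the best of which makes $M$ mistakes, weighted majority makes at most $3(M+\log N)$ mistakes. Over $L$ rounds, randomized exponential weights makes at most $M+\sqrt{L\log N}$ mistakes in expectation.*

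**Lemma A.2** ([21], Theorems 3.1 and 4.1 and Appendix D.2). *Suppose a known distribution $P$ satisfies $\mathsf{KL}(P^\star\|P)\le D$ for every covariate law $P^\star$ in a family. Then, without computational restrictions, every class of VC dimension $d$ has realizable regret $O(d\log T+dD)$ and agnostic regret $O(\sqrt{dT(1+D)})$ under that family. For the systems (1) with $X_0=0$, entries in $[-B,B]$ and spectral radius at most $1$, one can take $D=O(n^3\log(2nBT))$.*

## B Proofs from Section 3

### B.1 Proof of Theorem 3.2

Imagine drawing in advance a sample $S_{t,C}\sim Q_C^{\otimes3dL}$ for every $t\in I$ and every cell $C$, independently of each other and of the covariates. Since the forecasts depend only on covariates, setting $S_t=S_{t,\hat C_t}$ implements the algorithm.

Fix $f\in\mathcal F$. Let $g_{t,C}$ be the output of $\mathsf{Alg}$ on $S_{t,C}$ labeled by $f$, and define the deterministic function

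$$e_t(x)=\mathbb P\big(g_{t,C(x)}(x)\ne f(x)\big)\in[0,1].$$

By Lemma A.1(ii), $\int e_t\,dQ_C\lesssim1/L$ for every cell. The law of $X_t^\circ$ is a mixture of the $Q_C$, so $\mathbb Ee_t(X_t^\circ)\lesssim1/L$. Hence $\mathbb Ee_t(X_t)\lesssim1/L+\delta$.

The expert given by the labeling of $f$ predicts $g_{t,\hat C_t}(X_t)$. The samples $S_{t,C}$ are independent of $X_t$, so

$$\mathbb P\big(g_{t,\hat C_t}(X_t)\ne f(X_t)\big)\le\mathbb P(X_t\notin\hat C_t)+\mathbb Ee_t(X_t)\lesssim\frac1L+\delta.\tag{3}$$

Taking $f=f^\star$ gives an expert with $O(1+\delta L)$ expected mistakes. There are at most $(3eL^2)^d$ experts by Lemma A.1(i). Lemma A.1(iii) completes the proof. ∎

### B.2 Proof of Lemma 3.3

We have $\mathrm{Cov}(X_t)=\sum_{s=0}^{t-1}A^s(A^s)^\top$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and fix $m\ge1$. The Cayley–Hamilton theorem for $A^m$ gives $\prod_k(I-\lambda_k^{-m}A^m)=0$. Expanding the product,

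$$I=\sum_{i=1}^nc_iA^{im},\qquad\sum_{i=1}^n|c_i|\le(1+a^{-m})^n-1\le2^na^{-m}.$$

For every Euclidean unit vector $w$, some $i\in[n]$ therefore satisfies $\|w^\top A^{im}\|_2\ge2^{-n}a^m$.

If $m\le(t-1)/n$, then $im\le t-1$. Each integer can be written as $im$ with $i\in[n]$ in at most $n$ ways. Summing over $m$ gives $\sum_{s<t}\|w^\top A^s\|_2^2\ge r_t^2$. ∎

### B.3 Proof of Lemma 3.4

Write $z=X_{t-n}$ and $E=\max_{t-n\le s<t+L}\|\eta_s\|$. We have $\|A\|,\|\hat A\|\le nB\le\gamma/2$ and $\gamma\ge2$. Unrolling (1) gives

$$\|X_{t-n+i}-A^iz\|\le E\gamma^i\qquad(0\le i\le n+L).\tag{4}$$

The matrix $A$ is feasible for the problem defining $\hat A$, with objective at most $E$. Thus $\|(\hat A-A)X_s\|\le2E$ for $t-n\le s<t$. Put $e_i=(\hat A-A)A^iz$. For $0\le i<n$, inequality (4) gives

$$\|e_i\|\le2E+E\gamma^{i+1}\le2E\gamma^{i+1}.$$

We extend the bound $\|e_i\|\le2E\gamma^{i+1}$ to all $i$ by induction. The sequence $(e_i)$ satisfies the recurrence given by the characteristic polynomial of $A$, whose roots have modulus at most $nB=\gamma/(2n)$. Hence, for $i\ge n$,

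$$\|e_i\|\le\sum_{k=1}^n\binom nk\Big(\frac\gamma{2n}\Big)^k\|e_{i-k}\|\le2E\gamma^{i+1}\Big[\Big(1+\frac1{2n}\Big)^n-1\Big]\le2E\gamma^{i+1}.$$

Finally, $\hat A^iz-A^iz=\sum_{k=0}^{i-1}\hat A^{i-1-k}e_k$, so

$$\|\hat A^iz-A^iz\|\le\sum_{k=0}^{i-1}(\gamma/2)^{i-1-k}\cdot2E\gamma^{k+1}\le4E\gamma^i.$$

Combine this with (4) at $i=n+j$. ∎

### B.4 Proof of Lemma 3.5

Put $r=r_{t+1}$. Partition $\mathbb R^n$ into a grid of cubes of side $h=r/(nL)$, with $Q_C$ uniform on $C$. Use the cubes containing the forecasts of Lemma 3.4 as input to Algorithm 1. Let $X$ be a covariate in the block and $\hat X$ its forecast. We verify the two hypotheses of Theorem 3.2.

*Uniformity within cells.* By Lemma 3.3 and the monotonicity of $r_t$, the law of $X$ is a mixture of laws $\mathcal N(z,r^2I_n)$. Let $\varphi$ be a one-dimensional Gaussian density of variance $r^2$, and let $\bar\varphi$ be its average over each grid interval. On such an interval $J$ we have $|\varphi-\bar\varphi|\le\int_J|\varphi'|$, and so

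$$\int|\varphi-\bar\varphi|\le h\int|\varphi'|\le h/r.$$

Total variation is subadditive over products and convex over mixtures. Therefore $\mathsf{TV}(X,X^\circ)\le nh/r=1/L$.

*Correctness of the forecast cell.* Let $k=n+L\ge2$. The maximum in Lemma 3.4 is over $nk$ absolute values of standard Gaussians, so its mean is at most $nk$. Since $5k^7\le2^{9k}\le\gamma^{9k}$ and $r\ge\gamma^{10k}$,

$$\mathbb E\|\hat X-X\|\le5nk\gamma^k\le\frac r{n^2L^3}.$$

Put $s=h/(nL)$. Markov's inequality gives $\mathbb P(\|\hat X-X\|>s)\le1/L$. The point $X^\circ$ lies within $s$ of the boundary of its cube with probability at most $2ns/h=2/L$. For $X$, this probability is at most $3/L$. Hence $\mathbb P(C(\hat X)\ne C(X))\le4/L$.

Theorem 3.2 applies with $\delta=4/L$. ∎

### B.5 Proofs of Theorem 3.1 and Proposition 3.6

**Proof of Theorem 3.1.** (i) Note that $\kappa\ge n$. Predict arbitrarily for the first $\lceil48n\kappa\rceil$ rounds. Thereafter, whenever $t$ rounds have been played and a new block begins, give it length $L=\lfloor t/(40\kappa)\rfloor\ge1$. We have

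$$\log r_{t+1}\ge\lfloor t/n\rfloor\log a-2n\ge\Big(\frac t{2\kappa}-2n\Big)\log\gamma\ge10(n+L)\log\gamma,$$

because $12n\le t/(4\kappa)$ and $10L\le t/(4\kappa)$. By Lemma 3.5, each block costs $O(d\log T)$ expected mistakes. Stopping the last block at time $T$ can only reduce its cost. Since $L\ge t/(80\kappa)$, there are $O(\kappa\log T)$ blocks.

(ii) Predict arbitrarily for $\lceil\sqrt T\rceil$ rounds, and then use blocks of length $L=\lfloor\log T/(100\log\gamma)\rfloor\ge n$. For $t\ge\sqrt T$,

$$\log r_{t+1}\ge\tfrac14\log T-3n\ge\tfrac15\log T\ge10(n+L)\log\gamma.$$

There are $O(T\log\gamma/\log T)$ blocks, each costing $O(d\log\log T)$ by Lemma 3.5. ∎

**Proof of Proposition 3.6.** Use the blocks and experts of part (i), and combine the experts by exponential weights. By (3), in each block some expert disagrees with $f$ on $O(1)$ rounds in expectation. Lemma A.1(iii) then bounds the expected excess loss on a block of length $L$ by $O(\sqrt{dL\log(2L)})$. There are $O(\kappa\log T)$ blocks, of total length at most $2T$. The Cauchy–Schwarz inequality gives the claim. ∎

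## C Proofs from Section 4

### C.1 The Planar System

Draw $\theta$ uniformly from $[0,1)$, independently of the noise. Its digits are independent fair bits. It suffices to prove each lower bound on average over $\theta$.

Write $X_t=(U_t,V_t)$, $\eta_t=(\xi_t,\zeta_t)$ and $D_t=V_t-\theta U_t$. Under (2),

$$\begin{aligned}U_{t+1}&=\lambda U_t+\xi_t,\\ V_{t+1}&=(\lambda-\mu)\theta U_t+\mu V_t+\zeta_t,\\ D_{t+1}&=\mu D_t+\zeta_t-\theta\xi_t.\end{aligned}\tag{5}$$

The process $U$ is independent of $\theta$. For $x=(u,v)$ with $u>0$, define the *clock* $\tau(x)=\lfloor\log_\lambda u\rfloor$. Let

$$\mathcal E=\{\lambda^t\le U_t<\lambda^{t+1}\text{ for all }t\ge1\}.$$

On $\mathcal E$ we have $\tau(X_t)=t$ for all $t\ge1$.

This event has positive probability. Indeed, $\lambda^{-t}U_t=\sum_{s<t}\lambda^{-s-1}\xi_s$. Thus $\mathcal E$ holds if $\xi_0/\lambda$ lies in the middle third of $[1,\lambda)$ and $\sum_{s\ge1}\lambda^{-s-1}|\xi_s|<(\lambda-1)/3$. These are independent events of positive probability.

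Fix $\nu$ with $\max(1,\mu)<\nu<\lambda$. Expanding squares shows that $\omega_{t+s}\le\omega_t\omega_{s+1}$. Consequently,

$$\omega_{t+s}\lesssim\omega_t\nu^s\qquad(t\ge1,\ s\ge0).\tag{6}$$

**Lemma C.1.** *There is a constant $K_0\ge1$ with the following properties.*

*(i) Given any path $U$ in $\mathcal E$, the laws of $X_{1:t}$ under $\theta$ and $\theta'$ are at total variation distance at most $K_0\lambda^t|\theta-\theta'|$.*

*(ii) Given $\mathcal E$, with probability at least $1-K_02^q\omega_t\lambda^{-t}$, the first $q$ digits of $V_s/U_s$ agree with those of $\theta$ for all $s\ge t$.*

*Proof.* (i) Given $U$, observing $V_{1:t}$ is equivalent to observing $(V_{s+1}-\mu V_s)_{s<t}$. This vector is Gaussian with identity covariance and mean $(\lambda-\mu)\theta\,(U_s)_{s<t}$. The total variation distance is at most the Euclidean distance between the means, which is $O(\lambda^t|\theta-\theta'|)$ on $\mathcal E$.

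(ii) By (5),

$$|D_s|\le\bar D_s:=\Big|\sum_{k<s}\mu^{s-1-k}\zeta_k\Big|+\Big|\sum_{k<s}\mu^{s-1-k}\xi_k\Big|.$$

The variable $\bar D_s$ is independent of $\theta$ and has mean at most $2\omega_s$. On $\mathcal E$, a disagreement at time $s$ requires $\mathrm{dist}(\theta,2^{-q}\mathbb Z)\le\bar D_s\lambda^{-s}$. This has probability at most $2^{q+2}\omega_s\lambda^{-s}$. Sum over $s\ge t$ using (6), and divide by $\mathbb P(\mathcal E)$. ∎

Set $p(t)=\lceil\log(2K_0\lambda^t)\rceil$, so that

$$2K_0\lambda^t\le2^{p(t)}\le4K_0\lambda^t.\tag{7}$$

**Lemma C.2.** *Let $p\ge p(t)$. Condition on a path $U$ in $\mathcal E$ and on all digits of $\theta$ except the $p$-th. Suppose the labels $Y_{1:t-1}$ are the same function of the covariates for both values of this digit. Then every learner has $\hat Y_t\ne\mathrm{bit}_p(\theta)$ with conditional probability at least $1/4$.*

*Proof.* The two values of $\theta$ are equally likely and differ by $2^{-p}$. By Lemma C.1(i) and (7), the two laws of the learner's observations are at total variation distance at most $1/2$. Every test between them has average error at least $(1-1/2)/2$. ∎

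### C.2 Proof of Theorem 4.1

**Stages.** Let $K_1$ be a large integer constant, and set $t_1=1$. Given $t_j$, let $k_j$ be the least positive integer with $d2^{k_j}\ge\log\omega_{t_j}$, and put

$$m_j=d2^{k_j},\qquad t_{j+1}=t_j+K_1m_j,\qquad q_j=p(t_j+m_j)+dk_j.$$

We have $dk_j\le m_j$ and $\omega_{t_j}\le2^{m_j}$. By (6) and (7),

$$2^{q_j}\omega_{t_{j+1}}\lambda^{-t_{j+1}}\lesssim\big[4\lambda(\nu/\lambda)^{K_1}\big]^{m_j}.$$

We can therefore choose $K_1$, independently of $d$, so that

$$K_02^{q_j}\omega_{t_{j+1}}\lambda^{-t_{j+1}}\le\tfrac18\qquad\text{for all }j.\tag{8}$$

In particular $q_j\le p(t_{j+1})$, so the digit windows $(p(t_j+m_j),\,q_j]$ are disjoint. For a real $y$, split its digits in the $j$-th window into $d$ strings $\mathrm{key}_{1,j}(y),\dots,\mathrm{key}_{d,j}(y)$, each of length $k_j$.

**The class.** Call the first $d(2^{k_j}-1)$ integers starting from $t_j$ the *active times* of stage $j$. Assign to them the pairs $(i,\sigma)$, where $i\in[d]$ and $\sigma$ is a binary string of length less than $k_j$, in order of nondecreasing length.

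Suppose $x=(u,v)$ has $u>0$ and its clock is the active time $(i,\sigma)$ of stage $j$. We say that $x$ has *type* $i$, and define its *address* as the concatenation

$$\alpha(x)=\mathrm{key}_{i,1}(v/u)\cdots\mathrm{key}_{i,j-1}(v/u)\,\sigma.$$

For a tuple $c=(c_1,\dots,c_d)$ of infinite binary strings, define

$$f_c(x)=\mathbb 1\{c_i\ge\alpha(x)100\cdots\}$$

on points of type $i$, using lexicographic order. Put $f_c=0$ on all points without a type. Let $\mathcal F$ consist of all the functions $f_c$. No two points of the same type are shattered, so $\mathrm{VC}(\mathcal F)\le d$.

If $\alpha(x)$ is a prefix of $c_i$, then $f_c(x)$ is the next bit of $c_i$. Otherwise $f_c(x)$ is determined by $x$ and the first $|\alpha(x)|$ bits of $c_i$.

The target is $f^\star=f_c$ with $c_i=\mathrm{key}_{i,1}(\theta)\,\mathrm{key}_{i,2}(\theta)\cdots$. It depends only on $\theta$.

**The cost of one key digit.** Condition on $\mathcal E$. Fix $j$, $i$ and $0\le h<k_j$. Let $\sigma^\star$ be the first $h$ bits of $\mathrm{key}_{i,j}(\theta)$, let $\beta$ be its next bit, and let $t^\star$ be the active time $(i,\sigma^\star)$ of stage $j$.

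Once all digits other than $\beta$ are fixed, so is $t^\star$. Since $t^\star<t_j+m_j$, the position of $\beta$ in $\theta$ exceeds $p(t^\star)$.

Consider a covariate of type $i$ that precedes round $t^\star$. Either its address is shorter than that of $X_{t^\star}$, or it has the same length and ends in a string $\sigma\ne\sigma^\star$ of length $h$. In both cases its label, as a function of the covariate, does not depend on $\beta$. The same holds for covariates not of type $i$. Lemma C.2 gives

$$\mathbb P(\hat Y_{t^\star}\ne\beta\mid\mathcal E)\ge\tfrac14.$$

By Lemma C.1(ii) and (8), with conditional probability at least $7/8$, every slope in stage $j$ gives the correct keys for all earlier stages. For $j=1$ there is nothing to check. On this event $\alpha(X_{t^\star})$ is a prefix of $c_i$, and $Y_{t^\star}=\beta$. Thus the learner errs in round $t^\star$ with conditional probability at least $1/8$.

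Different triples $(j,i,h)$ give different rounds. Hence

$$\mathbb E\,\mathbf{Reg}(\mathcal F,T)\ge\frac{\mathbb P(\mathcal E)}8\sum_{j:\,t_{j+1}\le T}dk_j.\tag{9}$$

**Counting stages.** By definition, $m_j\le2\max(d,\log\omega_{t_j})$ and $2^{k_j}\ge(\log\omega_{t_j})/d$. Let $T$ be large in terms of $d,\lambda,\mu$.

- If $\mu<1$, then $\omega_t$ is bounded and $m_j\lesssim d$. There are $\gtrsim T/d$ completed stages, each with $k_j\ge1$.
- If $\mu=1$, then $\omega_t=\sqrt t$, so $m_j\le\log T$ whenever $t_j\le T$. There are $\gtrsim T/\log T$ stages contained in $[\sqrt T,T]$. Each has $k_j\ge\frac12\log\log T$.
- If $\mu>1$, then $\log\omega_t\asymp t$ for $t\ge2$, so $t_{j+1}\lesssim\max(t_j,d)$. There are $\gtrsim\log T$ stages contained in $[\sqrt T,T]$. Each has $k_j\ge\frac13\log T$.

Substituting into (9) proves the theorem. ∎

### C.3 Proof of Theorem 4.2

Condition on $\mathcal E$ and fix $t\ge1$. Let $c\le1/(2\lambda)$ be a small positive constant and put $h=c\lambda^{-t}$. Fix $\theta\in[0,1-h)$ and let $\theta'=\theta+h$.

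Let $P$ and $P'$ be the conditional laws of $H=(U,V_{1:t-1})$ under $\theta$ and $\theta'$. Under both parameters, write $D_s=V_s-\theta U_s$. The targets $f_\theta$ and $f_{\theta'}$ disagree at $X_s$ exactly when $D_s\in[0,hU_s)$.

The quantity $R=\mu D_{t-1}-\theta(U_t-\lambda U_{t-1})$ is a function of $H$. For a constant $M$, define

$$G=\{D_s\notin[0,hU_s)\text{ for all }1\le s<t\}\cap\{|R|\le M\}.$$

Under $\theta$, given $U$, each $D_s$ with $s\ge1$ has density at most $1$. The first condition therefore fails with $P$-probability at most $\sum_{s<t}h\lambda^{s+1}\le c\lambda/(\lambda-1)$. Before conditioning on $\mathcal E$, equation (5) gives $\mathbb ER^2\le1+2/(1-\mu^2)$. Using Chebyshev's inequality and Lemma C.1(i), we can choose $c$ and $M$, independently of $t$ and $\theta$, so that

$$P(G)\ge\tfrac34,\qquad\mathsf{TV}(P,P')\le K_0c\le\tfrac14.$$

The common part $\min(P,P')$ of the two measures then gives $G$ mass at least $1/2$.

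Given $H$, the variable $D_t$ is Gaussian with variance one. Its mean is $R$ under $\theta$ and $R+(\lambda-\mu)hU_{t-1}$ under $\theta'$, and these means differ by at most $1$. On $G$, both densities are thus at least $\phi(M+2)$ on $[0,c)\subseteq[0,hU_t)$, where $\phi$ is the standard Gaussian density.

When $G$ holds and $D_t\in[0,c)$, the two targets give the same past labels and opposite labels in round $t$. Writing $\mathrm{err}_t(\theta)$ for the probability of a mistake in round $t$ given $\mathcal E$, we obtain

$$\mathrm{err}_t(\theta)+\mathrm{err}_t(\theta+h)\ge\tfrac12c\,\phi(M+2).$$

Integrating over $\theta\in[0,1-h)$ gives $\int_0^1\mathrm{err}_t(\theta)\,d\theta\ge c\,\phi(M+2)/8$. Sum over $t$ and multiply by $\mathbb P(\mathcal E)$. ∎

### C.4 Proof of Theorem 4.3

Let $M\ge2$ be a constant to be chosen. Let $\Delta$ be the least integer with

$$(\lambda/\mu)^\Delta\ge\lambda+32K_0M,$$

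so that $\Delta=O(\log M)$. Call $x=(u,v)$ *active* if $u>0$ and $\tau(x)\in\{\Delta,2\Delta,\dots\}$. On active points, define

$$g_\theta(x)=\mathrm{bit}_{p(\tau(x))}(\theta),\qquad f_{\theta,w}(x)=g_\theta(x)\,\mathbb 1\big\{|v-\theta u-w\mu^{\tau(x)}|\le M\big\}.$$

Both functions are zero elsewhere. We take $f^\star=g_\theta$ and $\mathcal F=\{f_{\theta,w}:\theta\in[0,1),\ w\in\mathbb R\}$.

**The VC dimension.** A shattered set contains only active points, so fix ten active points. Their indicators involve twenty weak affine inequalities in $(\theta,w)\in\mathbb R^2$. Group the parameter pairs according to which inequalities hold. Three such inequalities cannot realize all eight patterns, since their linear parts are dependent. The Sauer–Shelah lemma thus bounds the number of groups by $1+20+\binom{20}2=211$.

Fix a group, and call a point *close* if its indicator equals one there. All other points have label zero. If the close points have at most one clock value, the group realizes at most two labelings.

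Otherwise, let $\tau<\tau'$ be the two largest clock values among close points, attained at points with first coordinates $u$ and $u'$. If $(\delta,\epsilon)$ is the difference of two parameter pairs in the group, then

$$|\delta u+\epsilon\mu^\tau|\le2M,\qquad|\delta u'+\epsilon\mu^{\tau'}|\le2M.$$

Multiplying the second expression by $\mu^{\tau-\tau'}\le1$ and subtracting the first gives $|\delta|\,|u'\mu^{\tau-\tau'}-u|\le4M$. Also,

$$u'\mu^{\tau-\tau'}-u\ge\lambda^\tau\big((\lambda/\mu)^\Delta-\lambda\big)\ge32K_0M\lambda^\tau.$$

By (7), $|\delta|\le2^{-p(\tau)-1}$. The first $p(\tau)$ digits of $\theta$ therefore take at most two values within the group. They determine all labels except the common label of the close points with clock $\tau'$.

Each group thus realizes at most four labelings. Since $4\cdot211<2^{10}$, we have $\mathrm{VC}(\mathcal F)\le9$.

**The learner's loss.** Since $\lambda^\Delta>2$, the positions $p(\Delta),p(2\Delta),\dots$ are distinct by (7). On $\mathcal E$, the label in a round $t$ divisible by $\Delta$ is $\mathrm{bit}_{p(t)}(\theta)$. Each earlier label is zero or a different digit. By Lemma C.2,

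$$\mathbb E\sum_{t\le T}\mathbb 1\{\hat Y_t\ne Y_t\}\ge\frac{\mathbb P(\mathcal E)}4\Big\lfloor\frac T\Delta\Big\rfloor.\tag{10}$$

**The comparator's loss.** Regret can be negative outside $\mathcal E$, so we bound this loss without conditioning. Let

$$W=\sum_{s\ge0}\mu^{-s-1}(\zeta_s-\theta\xi_s).$$

By (5), $\mu^tW-D_t=\sum_{s\ge t}\mu^{t-1-s}(\zeta_s-\theta\xi_s)$, which has second moment at most $2/(\mu^2-1)$.

The sequence $\lambda^{-t}U_t$ converges almost surely to a nondegenerate Gaussian $Z$. Almost surely, $Z$ is neither zero nor an integer power of $\lambda$. There is therefore an almost surely finite time $t_0$ such that one of the following holds.

- $Z<0$, and $X_t$ is inactive for all $t>t_0$. In this case set $w=0$.
- $Z>0$, and $\tau(X_t)=t+k$ for all $t>t_0$, where $k=\lfloor\log_\lambda Z\rfloor$. In this case set $w=\mu^{-k}W$.

After time $t_0$, the comparator $f_{\theta,w}$ can err only if $|D_t-\mu^tW|>M$. By Chebyshev's inequality,

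$$\mathbb E\inf_{f\in\mathcal F}\sum_{t\le T}\mathbb 1\{f(X_t)\ne Y_t\}\le\mathbb E\min(t_0,T)+\frac{2T}{(\mu^2-1)M^2}.\tag{11}$$

The first term is $o(T)$ by dominated convergence. Since $\Delta=O(\log M)$, we can choose $M$ so that the second is at most $\mathbb P(\mathcal E)T/(8\Delta)$. Subtracting (11) from (10) proves the theorem. ∎

### C.5 Proof of Corollary 4.4

**The case $b>1$.** If $\lambda,\mu\in[a,b]$, then $A_\theta\oplus\mu I_{n-2}$ satisfies Assumption 1. The extra coordinates are independent of $\theta$ and of the first two coordinates. Our lower bounds therefore extend to dimension $n$, using classes that ignore the extra coordinates.

Theorem 4.1 with $(\mu,\lambda)=(a,b)$ gives the realizable lower bounds. Theorem 3.1 and the trivial bound $T$ match them. Theorem 4.3 with $\max(a,1)<\mu<\lambda=b$ gives the agnostic lower bound.

If $\sup_A\mathsf{KL}(P^A\|P)\le D$, then this lower bound and Lemma A.2 imply $T\lesssim\sqrt{T(1+D)}$. Hence $D\gtrsim T$ for large $T$.

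**The case $b\le1$.** Both upper bounds follow from Lemma A.2. For the realizable lower bound, take $A=bI_n$. Let $y_t$ be the fractional part of the first coordinate of $X_t$. Given the past, $y_t$ is a unit-variance Gaussian reduced modulo one, and so has density at least $1/2$ on $[0,1)$.

Split $[0,1)$ into $d$ equal intervals, and let the class apply a separate threshold to the fractional part in each interval. This class has VC dimension $d$. Draw the target's thresholds independently and uniformly from their intervals.

The interval endpoints and $y_1,\dots,y_{t-1}$ cut $[0,1)$ into at most $t+d$ gaps. A gap of length $g$ contains a threshold with probability $dg$. In that case the threshold is uniform on the gap given the past labels. With probability at least $g/4$, the point $y_t$ falls in the middle half of the gap, and the learner then errs with probability at least $1/4$.

Given the past covariates, the probability of a mistake in round $t$ is therefore at least

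$$\frac d{16}\sum_{\text{gaps}}g^2\ge\frac d{16(t+d)}.$$

Summing over $t$ gives $\Omega(d\log T)$ for all sufficiently large $T$. ∎
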